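# A Sharp Comparison of the "Multi-Slice" Projector with Libraries of Petrov-Galerkin Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-slice projector approximates the solution of a variational problem in a Hilbert space by using bounds on its distance to a sequence of nested subspaces. Unlike a Petrov-Galerkin projection, it is nonlinear. We ask how many Petrov-Galerkin projections, with a common test space and freely chosen trial spaces, are needed to replace it. Let $L$ be the number of dyadic scales met by the distance bounds, which we assume positive. For the least favorable bilinear form, we show that the worst-case error of the best library of $M$ projections exceeds the standard lower bound on the error of all decoders by the factor $\sqrt{2\ln(1+L/\ln(2M))}$, up to an absolute additive constant. Hence a library can match the multi-slice projector within a constant factor, uniformly over the bilinear forms, if and only if $\ln(2M)$ is at least proportional to $L$.

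## 1 Introduction

Consider a real, infinite-dimensional Hilbert space $\mathcal H$ and the problem

$$\text{Find } h^\star\in\mathcal H \text{ such that } a(h^\star,h)=b(h)\quad\forall h\in\mathcal H. \tag{1}$$

Here $b$ is a bounded linear form and $a(h,z)=\langle Ah,z\rangle$, where $A$ is a bounded invertible operator. We call $a$ *isometric* if $A$ is orthogonal.

Fix a test space $Z_m$ with orthonormal basis (ONB) $\{z_j\}_{j=1}^m$. Given a trial space $V$ of dimension $m$, the Petrov-Galerkin projection solves

$$\text{Find } \hat h\in V \text{ such that } a(\hat h,z)=b(z)\quad\forall z\in Z_m. \tag{2}$$

Model-order reduction often supplies subspaces $\{0\}=V_0\subset V_1\subset\dots\subset V_n$, with $\dim V_k=k$, and widths $\hat\epsilon_0\ge\dots\ge\hat\epsilon_n>0$ such that $h^\star$ belongs to

$$\mathcal K=\{h:\ \mathrm{dist}(h,V_k)\le\hat\epsilon_k,\ k=0,\dots,n\}.$$

For $m\ge n$, Herzet, Diallo and Héas [1] use this information through the "multi-slice" projector

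$$\hat h_{\rm MS}\in\operatorname*{argmin}_{h\in V_n\cap\mathcal K}\ \sum_{j=1}^m\big(b(z_j)-a(h,z_j)\big)^2. \tag{3}$$

They give examples in which its guarantee is far better than that of the Petrov-Galerkin projection on $V_n$. That comparison leaves open where the gain comes from. The trial space $V_n$ may simply be a poor choice. One could choose a better one off-line, or even prepare a *library* of $M$ trial spaces and pick one after seeing the data $b(z_j)$. This raises the following question.

*How many Petrov-Galerkin projections is the multi-slice projector worth?*

The prior $\mathcal K$ was introduced by Binev et al. [2], who showed that any element of $\mathcal K$ consistent with the data is a near-optimal estimate. The best single affine decoder is studied in [3]. Foucart and Liao [4] proved that a linear decoder is optimal on an intersection of two centered ellipsoids, and observed that their argument does not extend to more. For many ellipsoids, the semidefinite bounds of Nemirovski, Roos and Terlaky [5] and of Juditsky and Nemirovski [6] show that a linear decoder loses at most a logarithmic factor. Libraries of affine reduced models are studied in [7, 8]. There the purpose is to approximate a nonconvex solution manifold beyond its Kolmogorov width. We are not aware of an earlier result, for the convex prior $\mathcal K$, that quantifies how the loss decreases with $M$.

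In this note we determine this trade-off for every sequence of widths and every $M$, including its leading constant. The upper bound (Theorem 2) holds for every form $a$, with a selection rule that depends only on the data. The matching lower bound (Theorem 3) holds for a suitable isometric form, even if the library consists of arbitrary affine decoders and the selection is made by an oracle.

## 2 Performance guarantees

We begin with some notation. Let $\{v_j\}_{j=1}^n$ be an ONB of $V_n$ whose first $k$ vectors span $V_k$, for each $k$. Let $a_j$ be the Riesz representer of $a(\cdot,z_j)$, so that $b(z_j)=\langle a_j,h^\star\rangle$. Set

$$W=\mathrm{span}\{a_j\}_{j=1}^m,\qquad N=W^\perp .$$

We write $P_X$ for the orthogonal projector onto $X$.

Problem (2) is well posed exactly when $V\cap N=\{0\}$. Its solution is then $\Pi_Vh^\star$, where $\Pi_V$ is the projection onto $V$ along $N$. Conversely, every linear projection with kernel $N$ is of this form.

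We compare three quantities:

$$E_{\rm MS}=\sup_{h^\star\in\mathcal K}\|h^\star-\hat h_{\rm MS}\|,\qquad E_M=\inf_{V^1,\dots,V^M}\ \sup_{h\in\mathcal K}\ \min_{i\le M}\|h-\Pi_{V^i}h\|,\qquad R=\sup_{h\in\mathcal K\cap N}\|h\|.$$

In $E_{\rm MS}$ the supremum also runs over the minimizers of (3). The infimum in $E_M$ runs over trial spaces for which (2) is well posed.

The radius $R$ is the standard benchmark. If $h\in\mathcal K\cap N$, then $h$ and $-h$ both produce zero data, so no decoder has a worst-case error below $R$. Every $\Pi_V$ vanishes on $N$, so $E_M\ge R$ as well. Finally, $\mathcal K$ contains the ball of radius $\hat\epsilon_n$. Thus

$$\hat\epsilon_n\le R\le\min(E_{\rm MS},E_M). \tag{4}$$

The following known bound concerns a single projection. It follows by combining the approximation ratio of the semidefinite relaxation ([5], [6, Section 3.3]) with [4, Lemma 3]. We recall it only for comparison.

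**Theorem 1** ([4, 5, 6]). *There is an absolute constant $C$ such that $E_1\le C\sqrt{\ln(n+2)}\,R$.*

Our results involve the number of dyadic scales met by the widths,

$$L=\mathrm{card}\{\lfloor\log_2\hat\epsilon_k\rfloor:\ 0\le k\le n\}\le\min\{n+1,\ 2+\log_2(\hat\epsilon_0/\hat\epsilon_n)\},$$

and the quantity

$$\tau=\sqrt{2\ln\Big(1+\frac{L}{\ln(2M)}\Big)}. \tag{5}$$

**Theorem 2.** *For every form $a$ as in (1) and every $M\ge1$,*

$$E_M\le(\tau+15)\,R. \tag{6}$$

*More precisely, there is a library of at most $M$ projections with the following properties.*

- *Its trial spaces lie in $V_n+W$.*
- *Each member differs from one common Petrov-Galerkin projection by an operator of rank at most one.*
- *A rule which evaluates at most $M$ linear combinations of the data selects a member with error at most $(\tau+15)R$, for every $h^\star\in\mathcal K$.*

An *affine decoder* is a map $\mathcal A(h)=h_0+\sum_{j=1}^m\langle a_j,h\rangle h_j$ with fixed $h_0,\dots,h_m\in\mathcal H$. This class contains all the $\Pi_V$. It also contains their variants with affine trial spaces, smaller test spaces, least-squares residuals or Tikhonov regularization.

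**Theorem 3.** *Let $\{V_k\}$, $\{\hat\epsilon_k\}$, $Z_m$ with $m\ge n$, and $M\ge1$ be given. There is an isometric form $a$ with $V_n\cap N=\{0\}$ such that any affine decoders $\mathcal A_1,\dots,\mathcal A_M$ satisfy*

$$\sup_{h\in\mathcal K}\ \min_{i\le M}\|h-\mathcal A_i(h)\|\ \ge\ (\tau-25)\,R. \tag{7}$$

The condition $V_n\cap N=\{0\}$ means that the Gram matrix $[\langle a_i,v_j\rangle]$ has full column rank. The solution of (3) is then unique.

**Corollary 1.** *Let $\{V_k\}$, $\{\hat\epsilon_k\}$, $Z_m$ with $m\ge n$, and $M\ge1$ be given. Then*

$$\tau-25\le\sup_a\frac{E_M}{R}\le\tau+15,\qquad \frac{\max(1,\tau-25)}{\sqrt{10}}\le\sup_a\frac{E_M}{E_{\rm MS}}\le\tau+15. \tag{8}$$

*The suprema may be taken over all forms as in (1), or over isometric forms only.*

This answers our question. If $\ln(2M)\ge\delta L$, then $E_M\le\big(15+\sqrt{2\ln(1+1/\delta)}\big)E_{\rm MS}$ for every $a$. Conversely, if $E_M\le C\,E_{\rm MS}$ for every isometric $a$, then $\ln(2M)\ge L\exp\big(-(25+\sqrt{10}\,C)^2/2\big)$. In this sense the multi-slice projector is worth $2^{\Theta(L)}$ Petrov-Galerkin projections.

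The additive constants are not optimized, and (7) has content only when $L/\ln(2M)$ is very large. The form in Theorem 3 depends on $M$ and is not derived from a particular differential equation. The library in Theorem 2 depends on $a$, and we make no claim about the cost of building it.

Theorems 2 and 3 are proved in Sections 3 and 4, and Corollary 1 in Section 5. We close this section with two examples and a remark.

**Example 1.** Let $\hat\epsilon_k=(k+1)^{-s}$ with $s>0$. Then $L$ is of order $\ln n$. The largest possible gain of the multi-slice projector over the best single projection is of order $\sqrt{\ln\ln n}$. For any $\delta>0$, a library of $\lceil n^\delta\rceil$ projections reduces this gain to a constant depending only on $s$ and $\delta$. With $M=n^{o(1)}$, the largest gain remains unbounded as $n\to\infty$.

**Example 2.** Let $\hat\epsilon_k=2^{-k}$, so that $L=n+1$. For $M=\lceil\exp(n^\theta)\rceil$ with $0\le\theta<1$, we obtain

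$$\sup_aE_M/R=\sqrt{2(1-\theta)\ln n}+O(1).$$

A library of polynomial size improves on a single projection by at most an additive constant in this ratio. Matching the multi-slice projector within a constant factor, for all forms, takes exponentially many projections.

**Remark 1.** The guarantee of [1, Theorem 2] cannot detect these gains, because a single linear decoder already meets it. In this remark only, we use the notation of [1], with $\gamma>0$ and the true distances $\epsilon_k$ replaced by their bounds $\hat\epsilon_k$.

In the first case of that theorem, the squared bound is $S+\hat\epsilon_n^2$ with $S=\rho\delta_\ell^2+\sum_{j>\ell}\delta_j^2$. The definition of $\rho$ gives $4\gamma^2\hat\epsilon_n^2\le\sigma_\ell^2S$. Consider the Petrov-Galerkin projection on the first $\ell$ pairs of singular vectors of the Gram matrix, namely $\sum_{j\le\ell}\sigma_j^{-1}\langle a_j^*,h^\star\rangle v_j^*$. Since $|\langle v_j^*,h^\star\rangle|\le\delta_j/2$, its squared error is at most

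$$\gamma^2\hat\epsilon_n^2/\sigma_\ell^2+\tfrac14\sum_{j>\ell}\delta_j^2+\hat\epsilon_n^2\le S/2+\hat\epsilon_n^2 .$$

In the second case, the zero approximation meets the bound.

## 3 Proof of Theorem 2

The proof has three steps.

- We replace the slices by a single ellipsoid $\mathcal E$ which has only a few semi-axes larger than $(\tau+13)R$.
- We associate with $\mathcal E$ a Petrov-Galerkin projection whose error lies in $\mathcal E$.
- We remove the error along the few long axes by corrections of rank one.

Throughout this section we set

$$p=\lceil\tau\rceil+2\ge3,\qquad \eta=1/p,\qquad r=2^{1/p}R\le(1+\eta)R,\qquad \kappa=1+\Big\lfloor\frac{\ln M}{3p}\Big\rfloor .$$

### 3.1 Reduction to finite dimension and to few slices

Let $\mathcal H_0=V_n+W$, $N_0=N\cap\mathcal H_0$ and $\mathcal K_0=\mathcal K\cap\mathcal H_0$. If $h\in\mathcal K$, then $P_{\mathcal H_0}h$ belongs to $\mathcal K_0$ and has the same data as $h$. By (4), it lies within distance $\hat\epsilon_n\le R$ of $h$.

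A projection $\Pi$ of $\mathcal H_0$ with kernel $N_0$ extends to the projection $\Pi P_{\mathcal H_0}$ of $\mathcal H$, whose kernel is $N$. We may therefore work in $\mathcal H_0$, provided we add $R^2$ to the squared error at the end. If $N_0=\{0\}$, the identity of $\mathcal H_0$ makes no error, so we assume $N_0\neq\{0\}$.

Group the indices $k$ according to the value of $\lfloor p\log_2\hat\epsilon_k\rfloor$. There are $J\le pL$ groups. Keep the smallest index of each group, and let $q_1,\dots,q_J$ be the corresponding quadratic forms $\mathrm{dist}(\cdot,V_k)^2/\hat\epsilon_k^2$. They are all at most $1$ on $\mathcal K_0$.

Conversely, suppose $\max_iq_i(x)\le1$. If $k'$ is the smallest index in the group of $k$, then

$$\mathrm{dist}(x,V_k)\le\mathrm{dist}(x,V_{k'})\le\hat\epsilon_{k'}\le2^{1/p}\hat\epsilon_k .$$

So $x\in2^{1/p}\mathcal K$, and by homogeneity

$$\|x\|^2\le r^2\max_{i\le J}q_i(x)\qquad\forall x\in N_0. \tag{9}$$

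### 3.2 Definition of $\mathcal E$

For a quadratic form $q$, let $\mu_1(q)\le\mu_2(q)\le\cdots$ be the eigenvalues of its restriction to $N_0$. For $j\geq1$, define

$$t_j=1+\sqrt{2\ln\big(2+8J/(\eta^2j)\big)}\ >2 .$$

For $j=1$, the next lemma is a version of the bound in [5]. The point is that the logarithm improves with $j$. The device of playing a correlation inequality against a small-ball estimate goes back to Gluskin [9]; see [10] for related bounds of order $\sqrt{\ln(J/j)}$.

**Lemma 1.** *For each $j\le\dim N_0$, there is a convex combination $q^{(j)}$ of $q_1,\dots,q_J$ such that*

$$\mu_j(q^{(j)})\ge\frac{1-\eta}{r^2t_j^2}.$$

*Proof.* Let $Q_i$ be the symmetric operator on $N_0$ representing $q_i$. Let $\mathcal Y$ be the set of symmetric operators $Y$ on $N_0$ with $0\preceq Y\preceq I$ and $\mathrm{tr}\,Y=j$. If $Q$ represents $q$, then Ky Fan's principle gives

$$\min_{Y\in\mathcal Y}\mathrm{tr}(QY)=\mu_1(q)+\dots+\mu_j(q)\le j\mu_j(q).$$

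By the minimax theorem, it suffices to show that every $Y\in\mathcal Y$ satisfies

$$\theta:=\max_i\mathrm{tr}(Q_iY)\ge\frac{(1-\eta)j}{r^2t_j^2}. \tag{10}$$

Let $g$ be a centered Gaussian vector in $N_0$ with covariance $Y$. The variable $\sqrt{q_i(g)}$ has mean at most $\sqrt\theta$ and is a $\sqrt\theta$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives

$$\mathbb P\big(q_i(g)>\theta t_j^2\big)\le e^{-(t_j-1)^2/2}=:\pi_j,\qquad \pi_j<\min\Big(\frac12,\frac{\eta^2j}{8J}\Big).$$

Royen's Gaussian correlation inequality [11] states that $\mathbb P(g\in C\cap C')\ge\mathbb P(g\in C)\,\mathbb P(g\in C')$ for closed convex sets $C,C'$ symmetric about the origin. Hence

$$\mathbb P\big(\max_iq_i(g)\le\theta t_j^2\big)\ge(1-\pi_j)^J\ge e^{-2\pi_jJ}>e^{-\eta^2j/4}.$$

On the other hand, [12, Lemma 1] states that $\mathbb P\big(\|g\|^2\le\mathrm{tr}\,Y-2\sqrt{x\,\mathrm{tr}(Y^2)}\big)\le e^{-x}$ for $x>0$. Since $\mathrm{tr}(Y^2)\le j$, this yields

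$$\mathbb P\big(\|g\|^2\le(1-\eta)j\big)\le e^{-\eta^2j/4}.$$

Some realization of $g$ therefore satisfies both $\max_iq_i(g)\le\theta t_j^2$ and $\|g\|^2>(1-\eta)j$. Inserting it in (9) proves (10). ∎

For $j>\dim N_0$, let $q^{(j)}=q_1$. We combine these forms into

$$q=(1-\eta)\,q^{(\kappa)}+\eta\sum_{i\ge1}2^{-i}q^{(\lceil\kappa2^{-i}\rceil)},\qquad \mathcal E=\{x\in N_0:\ q(x)\le1\}.$$

The form $q$ is a convex combination of $q_1,\dots,q_J$, so $q\le1$ on $\mathcal K_0$. It is positive definite on $N_0$, because it dominates a positive multiple of $q^{(1)}$. Let $s_j=\mu_j(q)^{-1/2}$ be the semi-axes of $\mathcal E$, with $s_j=0$ for $j>\dim N_0$.

#### 3.2.1 The short axes

We have $\ln(2M)\le1+3p\kappa\le6p\kappa$. Together with $J\le pL$, this gives

$$2+\frac{8J}{\eta^2\kappa}\le2+\frac{48p^4L}{\ln(2M)}\le48p^4e^{\tau^2/2}.$$

Since $\ln p\le\tau+2$, we get $(t_\kappa-1)^2\le\tau^2+2\ln48+8(\tau+2)\le(\tau+5)^2$. Thus

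$$t_\kappa\le\tau+6\le p+4. \tag{11}$$

Lemma 1 and the inequality $q\ge(1-\eta)q^{(\kappa)}$ now give

$$s_\kappa\le\frac{r\,t_\kappa}{1-\eta}\le\Big(t_\kappa+\frac{2t_\kappa}{p-1}\Big)R\le(\tau+13)R. \tag{12}$$

#### 3.2.2 The long axes

Let $j<\kappa$ with $j\le\dim N_0$. Let $i\ge1$ be the smallest integer such that $\kappa2^{-i}\le j$, and put $j'=\lceil\kappa2^{-i}\rceil$. Then

$$j'\le j,\qquad 2^i\le2\kappa/j,\qquad t_{j'}\le t_\kappa+\sqrt{2i\ln2}\le2^it_\kappa .$$

By Lemma 1,

$$\mu_j(q)\ge\eta2^{-i}\mu_{j'}(q^{(j')})\ge\frac{\eta(1-\eta)2^{-3i}}{r^2t_\kappa^2}.$$

Consequently

$$s_j\le\bar s_j:=r\,t_\kappa\sqrt{2p}\,(2\kappa/j)^{3/2}.$$

Let $F\subset N_0$ be the span of the first $\min(\kappa-1,\dim N_0)$ axes of $\mathcal E$. Then $P_F\mathcal E$ is contained in an ellipsoid $\bar{\mathcal E}\subset F$ with semi-axes $\bar s_j\ge r$.

Let $\mathcal C$ be a maximal $r$-separated subset of $P_F\mathcal E$, so that every point of $P_F\mathcal E$ is within distance $r$ of $\mathcal C$. The open balls of $F$ of radius $r/2$ centered at the points of $\mathcal C$ are disjoint and lie in $\frac32\bar{\mathcal E}$. We compare volumes and use $\prod_{j<\kappa}(\kappa/j)\le e^{\kappa-1}$ together with (11):

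$$\mathrm{card}\,\mathcal C\le\prod_{j<\kappa}\frac{3\bar s_j}{r}\le\big(54\sqrt p\,(p+4)\big)^{\kappa-1}\le e^{3p(\kappa-1)}\le M. \tag{13}$$

### 3.3 Definition of the library

For $h\in\mathcal H_0$, let $Th$ be the minimizer of $q(h-x)$ over $x\in N_0$. The map $T$ is the $q$-orthogonal projection onto $N_0$, so $q(Th)\le q(h)$. Thus $I-T$ is a projection with kernel $N_0$, and its error $Th$ lies in $\mathcal E$ for all $h\in\mathcal K_0$.

Each single component of this error can be estimated linearly with accuracy $R$. This is the classical Hahn-Banach argument behind Smolyak's theorem on the recovery of linear functionals [13].

Let $u\in F$ be a unit vector. The set $\mathcal K_0$ is the unit ball of a norm on $\mathcal H_0$. For this norm, the functional $\langle\cdot,u\rangle$ on $N_0$ has norm at most $R$. Extend it to a functional $\psi$ on $\mathcal H_0$ with the same norm. Then $h\mapsto\langle Th,u\rangle-\psi(h)$ vanishes on $N_0$, so it is represented by some $w_u\in W$. We obtain

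$$|\langle Th,u\rangle-\langle w_u,h\rangle|\le R\qquad\forall h\in\mathcal K_0. \tag{14}$$

For $c\in\mathcal C\setminus\{0\}$, put $u=c/\|c\|$ and

$$\Pi_ch=h-Th+\langle w_u,h\rangle u .$$

If $0\in\mathcal C$, put $\Pi_0=I-T$. Each $\Pi_c$ vanishes on $N_0$, and $I-\Pi_c$ takes its values in $N_0$. Hence $\Pi_c$ is a projection with kernel $N_0$. It differs from $I-T$ by rank at most one. By (13), the library $\{\Pi_c\}_{c\in\mathcal C}$ has at most $M$ members.

For $c\ne0$, split $h-\Pi_ch$ into its components orthogonal and parallel to $u$. The first has norm $\mathrm{dist}(Th,\mathbb Ru)\le\|Th-c\|$, and the second is bounded by (14). Therefore, for all $h\in\mathcal K_0$ and all $c\in\mathcal C$,

$$\|h-\Pi_ch\|^2\le\|Th-c\|^2+R^2\le\|P_FTh-c\|^2+s_\kappa^2+R^2. \tag{15}$$

### 3.4 The selection rule

We use a minimum-distance rule of the same type as the polyhedral estimate of [14]. If $F=\{0\}$, there is nothing to select. Otherwise let $\mathcal U$ be a $\frac12$-net of the unit sphere of $F$ with $\mathrm{card}\,\mathcal U\le5^{\kappa-1}\le M$. Then $\|x\|\le2\max_{u\in\mathcal U}|\langle x,u\rangle|$ for all $x\in F$. Select

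$$\hat c\in\operatorname*{argmin}_{c\in\mathcal C}\ \max_{u\in\mathcal U}|\langle w_u,h\rangle-\langle c,u\rangle| .$$

Since $w_u\in W$, the numbers $\langle w_u,h\rangle$ are linear combinations of the data.

Some $c\in\mathcal C$ lies within distance $r$ of $P_FTh$, so by (14) the minimum is at most $R+r$. A second use of (14) gives

$$\|P_FTh-\hat c\|\le2(2R+r)\le7R .$$

We insert this bound and (12) in (15), and add the term $R^2$ from Section 3.1. The squared error of the selected projection is at most

$$\big(49+(\tau+13)^2+2\big)R^2\le(\tau+15)^2R^2 .$$

This proves Theorem 2. ∎

## 4 Proof of Theorem 3

For any $m$-dimensional subspace $W$, there is an orthogonal operator $A$ with $AW=Z_m$. The representers of the isometric form $\langle A\cdot,\cdot\rangle$ are then an ONB of $W$. It is therefore enough to construct $W$.

If $\tau<25$, then (7) is trivial, and we take any $W\supset V_n$. Assume from now on that $\tau\ge25$, and set

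$$t=\lfloor\tau\rfloor-9\ge16,\qquad \nu=t^8,\qquad Q=\lceil\nu^2e^{(t+6)^2/2}\rceil,$$

$$p=\lceil200\,t^2\ln(4M)\rceil,\qquad d=p\nu,\qquad \ell=2d+pQ .$$

The proof again has three steps.

- We use slices at well-separated scales to impose independent constraints on $\ell$ coordinates.
- We choose $W$ so that these constraints make $R$ small.
- We exhibit a random element of $\mathcal K$ on which any given affine decoder has an error of at least $(t-6)R$, except with probability less than $1/M$.

### 4.1 A family of sign vectors

The following lemma is a variant, with sharp exponent, of known inclusions for random sign polytopes [15]. Its proof uses Cramér's change of measure.

**Lemma 2.** *There are vectors $\xi_1,\dots,\xi_Q\in\{-1,1\}^\nu$ such that, for all $y\in\mathbb R^\nu$,*

$$\|y\|_\infty\le\sqrt t\quad\text{and}\quad\max_j|\langle\xi_j,y\rangle|\le\sqrt\nu\qquad\Longrightarrow\qquad\|y\|\le\sqrt\nu/t .$$

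*Proof.* Let $\Omega$ be the set of unit vectors $u\in\mathbb R^\nu$ with $\|u\|_\infty\le t^{-5/2}$. Fix $u\in\Omega$. Let $\xi$ be uniform on $\{-1,1\}^\nu$, and put $X=\langle\xi,u\rangle$ and $\theta=t+4$. Note that

$$\theta^4\sum_iu_i^4\le\theta^4t^{-5}\le1 .$$

The inequality $\ln\cosh x\ge x^2/2-x^4/12$ gives $\mathbb Ee^{\theta X}\ge e^{\theta^2/2-1}$.

Consider the probability measure with density $e^{\theta X}/\mathbb Ee^{\theta X}$. Under it, the coordinates of $\xi$ are still independent, so $X$ has variance at most $1$. Its mean is $\sum_iu_i\tanh(\theta u_i)$. This lies in $[\theta-1,\theta]$, because $x-x^3/3\le\tanh x\le x$ for $x\ge0$. By Chebyshev's inequality, the event $\theta-3\le X\le\theta+2$ has probability at least $3/4$ under this measure. Returning to the uniform measure,

$$\mathbb P(X\ge t+1)\ge\tfrac34\,e^{\theta^2/2-1}\,e^{-\theta(\theta+2)}\ge e^{-(t+6)^2/2}.$$

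Now draw $\xi_1,\dots,\xi_Q$ independently. For a fixed $u\in\Omega$, the probability that $\max_j\langle\xi_j,u\rangle<t+1$ is at most $e^{-\nu^2}$. The set $\Omega$ contains a $\nu^{-1/2}$-net with at most $(3\sqrt\nu)^\nu<e^{\nu^2}$ points. So for some draw, $\max_j\langle\xi_j,u\rangle\ge t+1$ at every point of the net. Since $\|\xi_j\|=\sqrt\nu$, it follows that $\max_j\langle\xi_j,u\rangle\ge t$ on all of $\Omega$.

If $y$ satisfied the two hypotheses and $\|y\|>\sqrt\nu/t$, then $u=y/\|y\|$ would belong to $\Omega$ and satisfy $\max_j\langle\xi_j,u\rangle<t$. This is a contradiction. ∎

Let $\mathbf S\in\mathbb R^{pQ\times d}$ be block diagonal with $p$ identical blocks, each having the rows $\nu^{-1/2}\xi_j^{\mathsf T}$, $j=1,\dots,Q$.

### 4.2 Definition of $W$

We have $\ell+1\le2pQ$, $p\le401t^2\ln(2M)$ and $Q\le2t^{16}e^{(t+6)^2/2}$. Since $t\ge16$ and $t+9\le\tau$,

$$t(\ell+1)\le1604\,t^{19}e^{(t+6)^2/2}\ln(2M)\le\big(e^{(t+9)^2/2}-1\big)\ln(2M)\le L .$$

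List the $L$ values of $\lfloor\log_2\hat\epsilon_k\rfloor$ in decreasing order and retain every $t$-th one. This gives indices $k_1<\dots<k_{\ell+1}$ whose widths $\omega_i=\hat\epsilon_{k_i}$ satisfy $\omega_{i+1}\le2^{1-t}\omega_i\le\omega_i/t$.

Put $e_i=v_{k_i+1}$ for $i\le\ell$. Since $e_i\perp V_{k_i}$,

$$h\in\mathcal K\quad\Longrightarrow\quad|\langle h,e_i\rangle|\le\omega_i\quad\forall i\le\ell. \tag{16}$$

Conversely, let $|x_i|\le\omega_i$ for all $i$, and let $f\perp V_n$ with $\|f\|\le\hat\epsilon_n/t$. The squared distance from $\sum_ix_ie_i+f$ to $V_k$ is

$$\sum_{i:\,k_i\ge k}x_i^2+\|f\|^2\le\Big(\frac1{1-t^{-2}}+t^{-2}\Big)\hat\epsilon_k^2\le(1+1/t)^2\hat\epsilon_k^2 .$$

Hence

$$\sum_ix_ie_i+f\in(1+1/t)\,\mathcal K. \tag{17}$$

Choose orthonormal vectors $f_1,\dots,f_d$ in $V_n^\perp$. Define a linear map $\Phi:(\mathbb R^d)^3\to\mathcal H$ by

$$\Phi(x,x',x'')=\omega_d\sum_{i=1}^dx_ie_i+\sum_{i=1}^d\omega_{d+i}x_i'e_{d+i}+\sum_{i=1}^{pQ}\omega_{2d+i}(\mathbf Sx'')_ie_{2d+i}+\frac{\hat\epsilon_n}{t\sqrt d}\sum_{i=1}^dx_if_i .$$

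The first sum will carry the error. The next two impose the hypotheses of Lemma 2, and the last one ensures that $V_n\cap N=\{0\}$.

Let $\alpha=t^{-1/2}$ and $\beta=(1-2/t)^{1/2}$. The map $\mathbf Dy=(\alpha y,\alpha y,\beta y)$ is an isometry from $\mathbb R^d$ into $\mathbb R^{3d}$. Set

$$N_1=\Phi\mathbf D(\mathbb R^d),\qquad \mathcal G=V_n\oplus\mathrm{span}\{f_i\}_{i=1}^d,\qquad W=(\mathcal G\ominus N_1)\oplus W',$$

where $W'$ is any subspace of $\mathcal G^\perp$ of dimension $m-n$. Since $\dim N_1=d$ and $\dim\mathcal G=n+d$, we have $\dim W=m$. Moreover, $N_1\subset N$ and $P_{\mathcal G}N=N_1$.

An element of $V_n\cap N$ is thus of the form $\Phi\mathbf Dy$ and has no component along the $f_i$. This forces $y=0$, so $V_n\cap N=\{0\}$.

### 4.3 Upper bound on $R$

Let $h\in\mathcal K\cap N$, and write $P_{\mathcal G}h=\Phi\mathbf Dy$. By (16), $\alpha\|y\|_\infty\le1$ and $\beta\|\mathbf Sy\|_\infty\le1$. Each of the $p$ blocks of $\beta y$ therefore satisfies the hypotheses of Lemma 2, and so $\beta\|y\|\le\sqrt d/t$.

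The projection of $h$ onto $V_{k_{d+1}}$ is $\alpha\omega_d\sum_{i\le d}y_ie_i$. The distance from $h$ to this subspace is at most $\omega_{d+1}\le\omega_d/t$. Using $1/\beta\le1+2/t$ and $d\ge t^3$, we obtain

$$R\le\frac{\alpha\omega_d\sqrt d}{\beta t}+\frac{\omega_d}{t}\le\Big(1+\frac3t\Big)\frac{\alpha\omega_d\sqrt d}{t}. \tag{18}$$

### 4.4 Lower bound on the error of a library

Define a random vector $\zeta=(x,x',x'')\in\mathbb R^{3d}$ as follows. The entries of $x$ and $x'$ are uniform signs. Each of the $p$ blocks of $x''$ equals $\sqrt\nu$ times a uniformly chosen coordinate vector of $\mathbb R^\nu$, multiplied by a uniform sign. All these choices are independent.

The vector $\zeta$ is centered and has identity covariance. Grouping corresponding blocks of $x$, $x'$ and $x''$ splits it into $p$ independent vectors, each of norm $\sqrt{3\nu}$. All entries of $x$, $x'$ and $\mathbf Sx''$ have modulus one. By (17),

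$$h=\frac{\Phi\zeta}{1+1/t}\in\mathcal K .$$

Fix an affine decoder $\mathcal A$, and let $\mathcal A^{\rm lin}$ be its linear part. Let $\mathbf B\in\mathbb R^{d\times3d}$ be the matrix which maps $\zeta$ to the coordinates of $(\alpha\omega_d)^{-1}(I-\mathcal A^{\rm lin})\Phi\zeta$ along $e_1,\dots,e_d$. For some fixed $c\in\mathbb R^d$,

$$\|h-\mathcal A(h)\|\ge\frac{\alpha\omega_d}{1+1/t}\,\|\mathbf B\zeta+c\|. \tag{19}$$

Since $\mathcal A^{\rm lin}$ vanishes on $N_1$, we have $\mathbf B\mathbf D=I_d$. Hence $\|\mathbf B^{\mathsf T}u\|\ge\|\mathbf D^{\mathsf T}\mathbf B^{\mathsf T}u\|=\|u\|$ for all $u$, which means $\mathbf B\mathbf B^{\mathsf T}\succeq I_d$.

The norm of $\mathbf B$ may be arbitrarily large, so we normalize and consider

$$\varphi(\zeta)=\big\|(\mathbf B\mathbf B^{\mathsf T})^{-1/2}(\mathbf B\zeta+c)\big\|\le\|\mathbf B\zeta+c\| .$$

The matrix $(\mathbf B\mathbf B^{\mathsf T})^{-1/2}\mathbf B$ has $d$ orthonormal rows. Therefore $\varphi$ is convex and $1$-Lipschitz, and $\mathbb E\varphi^2\ge d$.

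We use Talagrand's inequality [16] in the form given in [17, Corollary 4]. Let $\varphi$ be a convex $1$-Lipschitz function of independent random vectors, each supported in a compact set of diameter at most $\Delta$. If $\bar\varphi$ is a median of $\varphi$, then

$$\mathbb P(|\varphi-\bar\varphi|\ge s)\le4e^{-s^2/(4\Delta^2)}\qquad\forall s>0 .$$

Here we may take $4\Delta^2=48\nu$. Integrating the tail gives $\mathbb E(\varphi-\bar\varphi)^2\le192\nu$. Since $p\ge196t^2$,

$$\bar\varphi\ge\sqrt d-14\sqrt\nu\ge(1-1/t)\sqrt d .$$

Taking $s=\sqrt d/t$, we conclude that

$$\mathbb P\big(\|\mathbf B\zeta+c\|\le(1-2/t)\sqrt d\big)\le4e^{-p/(48t^2)}<1/M .$$

By a union bound, some realization of $\zeta$ avoids this event for all $M$ decoders at once. For the corresponding $h\in\mathcal K$, (18) and (19) give

$$\min_{i\le M}\|h-\mathcal A_i(h)\|\ge\frac{t\,(1-2/t)}{(1+1/t)(1+3/t)}\,R\ge(t-6)R\ge(\tau-16)R .$$

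This proves Theorem 3. ∎

## 5 Proof of Corollary 1

The first pair of inequalities in (8) follows from Theorems 2 and 3. By (4), the second pair follows once we know that $E_{\rm MS}\le\sqrt{10}\,R$ for isometric forms. This is a routine adaptation of the near-optimality argument in [2].

For an isometric form, the cost in (3) equals $\|P_W(h^\star-h)\|^2$. The point $P_{V_n}h^\star$ is feasible, so the error $e=h^\star-\hat h_{\rm MS}$ satisfies $\|P_We\|\le\hat\epsilon_n$. In particular, $P_We\in\mathcal K$. Since $e\in2\mathcal K$, we get $P_Ne=e-P_We\in3\mathcal K\cap N$. By (4),

$$\|e\|^2\le9R^2+\hat\epsilon_n^2\le10R^2 .\qquad∎$$

## References

[1] C. Herzet, M. Diallo and P. Héas, "A mathematical characterization of the performance of the 'multi-slice' projector," arXiv preprint, May 2018.

[2] P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova and P. Wojtaszczyk, "Data assimilation in reduced modeling," *SIAM/ASA J. Uncertain. Quantif.*, vol. 5, 2017.

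[3] A. Cohen, W. Dahmen, R. DeVore, J. Fadili, O. Mula and J. Nichols, "Optimal reduced model algorithms for data-based state estimation," *SIAM J. Numer. Anal.*, vol. 58, 2020.

[4] S. Foucart and C. Liao, "Radius of information for two intersected centered hyperellipsoids and implications in optimal recovery from inaccurate data," arXiv:2401.11112, 2024.

[5] A. Nemirovski, C. Roos and T. Terlaky, "On maximization of quadratic form over intersection of ellipsoids with common center," *Math. Program.*, vol. 86, 1999.

[6] A. Juditsky and A. Nemirovski, "Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss," *Ann. Statist.*, vol. 46, 2018.

[7] A. Cohen, W. Dahmen, O. Mula and J. Nichols, "Nonlinear reduced models for state and parameter estimation," arXiv:2009.02687, 2020.

[8] A. Bonito, A. Cohen, R. DeVore, D. Guignard, P. Jantsch and G. Petrova, "Nonlinear methods for model reduction," arXiv:2005.02565, 2020.

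[9] E. D. Gluskin, "Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces," *Math. USSR-Sb.*, vol. 64, 1989.

[10] B. Carl and A. Pajor, "Gelfand numbers of operators with values in a Hilbert space," *Invent. Math.*, vol. 94, 1988.

[11] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions," *Far East J. Theor. Stat.*, vol. 48, 2014.

[12] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, 2000.

[13] J. F. Traub, G. W. Wasilkowski and H. Woźniakowski, *Information-Based Complexity*. Academic Press, 1988.

[14] A. Juditsky and A. Nemirovski, "On polyhedral estimation of signals via indirect observations," *Electron. J. Stat.*, vol. 14, 2020.

[15] A. Giannopoulos and M. Hartzoulaki, "Random spaces generated by vertices of the cube," *Discrete Comput. Geom.*, vol. 28, 2002.

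[16] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, vol. 81, 1995.

[17] M. W. Meckes, "Concentration of norms and eigenvalues of random matrices," *J. Funct. Anal.*, vol. 211, 2004 (arXiv:math/0211192).
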